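# Exploration Guarantees Generalization in $K$-Shot Bayesian Reinforcement Learning: Optimal Rates for General Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-RL agent is trained on $N$ tasks from an unknown prior, and then plays $K$ episodes of a new task. Existing generalization bounds grow at least linearly in $K$, although standard exploration algorithms lose only order $\sqrt K$ with no training at all. Tamar, Soudry and Zisselman asked whether regularization that induces exploration can improve the dependence on the horizon. We show that it can, and determine by how much. Suppose that the tasks admit a prior-free algorithm with regret $r\sqrt K$. We attach a simple test-time safeguard to an arbitrary trained policy, and prove that its test regret then exceeds the original training regret by only $\tilde O(r\sqrt{KD/N})$, where $D$ is the complexity of the policy class. The prior is arbitrary, the state and action spaces may be continuous, and training is unchanged. The main step is to show that the safeguard brings the *second moment* of the regret down to $\tilde O(r^2K)$ while barely increasing its mean. For tabular MDPs we prove a lower bound that matches in every parameter, up to logarithms. We also show that, for any class of tasks, such generalization is possible only if prior-free exploration is.

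## 1 Introduction

What does an agent lose by having seen only finitely many training tasks? In Bayesian reinforcement learning (BRL), an agent that knows the distribution of tasks can balance exploration and exploitation optimally. A meta-RL agent must infer this balance from $N$ examples. Tamar et al. (2022) began the formal study of the resulting *excess risk*, and bounded it by regularizing the policy.

We consider the $K$-shot setting, in which the agent plays $K$ episodes of the test task. For a policy class of complexity $D$, uniform convergence bounds the excess risk by order $K\sqrt{D/N}$. The factor $K$ reflects a real failure: a trained policy can misread an unfamiliar task and repeat its mistake in every episode. Yet an exploration algorithm that ignores the training set has regret only $r\sqrt K$, with $r$ depending on the class of tasks. To certify that training helps at all, the standard bound thus requires a number of tasks that grows linearly with $K$. Tamar et al. left open whether regularization that induces efficient exploration can do better.

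We resolve this problem. One might hope to obtain the smaller of the two guarantees above, but in fact their benefits *multiply*. We define a safeguard $G$ such that, with high probability and for all policies $\pi$ in the class,

$$
\text{test regret of }G\pi\;\le\;\text{training regret of }\pi\;+\;\tilde O\Big(r\sqrt K\cdot\sqrt{D/N}\Big).\tag{1}
$$

Per episode, the error decays as $1/\sqrt{NK}$. No smoothness, separation or diversity of the tasks is assumed.

The safeguard spends a few episodes estimating the optimal cost, and then runs $\pi$. If $\pi$ falls too far behind the estimate, an exploration algorithm takes over. Our key observation is a dichotomy. If the regret of $\pi$ has a heavy tail beyond some level, then intervening at that level pays for itself. If it pays at no level, then the tail is light at all of them. Either way, we obtain a policy whose regret has a small second moment across tasks, and this yields (1).

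The rate is optimal. For MDPs with $S$ states, $A$ actions, horizon $H$ and per-step costs in $[0,1]$, the minimax excess risk over finite policy classes $\Pi$ of a given size is

$$
\tilde\Theta\left(\sqrt{SAH^3K\cdot\min\{1,\ \ln|\Pi|/N\}}\right)
$$

for every $N$, whenever $K\ge SAH$ and $H\gtrsim\log S$. The same method handles the Bayes-optimal benchmark, noisy gradient training, misspecified priors and adversarial task sequences.

Sections 2–4 cover earlier work, background and the learning problem. Section 5 defines the safeguard, and Section 6 proves the second moment bound. Section 7 derives the generalization bounds, Section 8 shows their optimality, and Section 9 lists open questions.

## 2 Related Work

For a total horizon $T$, Tamar et al. (2022) gave a general bound that can be exponential in $T$, and a polynomial bound for finite priors. Rimon et al. (2022) obtained a linear dependence on $T$ by estimating the prior, including a bound of order $T\sqrt{m/N}$ for priors on $m$ tasks. Sharma and Suggala (2025) proved uniform convergence for families of bandit algorithms, and Liu (2025) gave information-theoretic bounds for meta-RL. Both results scale with the range of the total cost. Simchowitz et al. (2021) bounded the sensitivity of Bayesian algorithms to their prior, with a factor $T^2$. We know of no earlier excess risk bound, for general priors and policy classes, that vanishes with $N$ and scales as $\sqrt K$.

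Ye et al. (2023) and Mutti and Tamar (2024) obtain test-time regret that is sublinear in $K$. They bound the regret itself, and do not show convergence to the best policy for the prior as $N$ grows. Meta-Thompson sampling (Kveton et al. 2021) learns a parametric prior and competes with Thompson sampling. Zisselman et al. (2023) found empirically that switching to exploration at test time improves generalization.

Monitoring a heuristic and reverting to a safe algorithm is a familiar device (Pacchiano et al. 2020; Bastani et al. 2021; Banerjee et al. 2024). Limiting the worst-case risk of a Bayes rule goes back to Hodges and Lehmann (1952). The trade-off between overhead and worst-case regret in our Lemma 2 has the form of the Pareto frontier of Lattimore (2015). Our contribution is the second moment bound of Theorem 1 and the optimal rates that follow from it. To pass from second moments to generalization we use standard tools (Cesa-Bianchi et al. 2007; Maurer and Pontil 2009; Xu and Raginsky 2017).

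## 3 Background

### 3.1 MDPs and Bayesian RL

A *task* $M$ is an episodic MDP with horizon $H$. The tasks in a class $\mathcal M$ share standard Borel state and action spaces. Costs and transitions may be random and may depend on the step within the episode. The state is reset after each episode.

We scale per-step costs to $[0,1/H]$, so that the total cost $c_k$ of episode $k$ lies in $[0,1]$. For costs in $[0,C_{\max}]$, multiply every bound by $C_{\max}H$. A *policy* is a randomized, history-dependent rule for playing $K$ episodes, or $T=KH$ steps. We assume that the quantities below are measurable and that minimizers exist.

Let $v_M$ be the optimal expected cost of one episode of $M$. The cost and the *regret* of $\pi$ are

$$
\mathcal L_M(\pi)=\mathbb E_{\pi;M}\sum_{k=1}^Kc_k,\qquad \rho_M(\pi)=\mathcal L_M(\pi)-Kv_M .
$$

For a prior $Q$, we write $\mathcal L_Q$ and $\rho_Q$ for their averages over $M\sim Q$. Along a run of $\pi$ in $M$, define

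$$
X_k=\sum_{i\le k}\Big(\mathbb E_{\pi;M}[c_i\mid\text{episodes before }i]-v_M\Big),\qquad W_k=\sum_{i\le k}(c_i-v_M)-X_k .\tag{2}
$$

Given the past, $\pi$ acts as a one-episode policy, so the increments of $X_k$ lie in $[0,1]$. Writing $X=X_K$, we have $\mathbb EX=\rho_M(\pi)$. The process $W_k$ is a martingale. Given the past, each of its increments lies in an interval of length one, and so has variance at most $1/4$.

### 3.2 Second-Order Generalization Bounds

Write $Pf=\int f\,dP$, and let $\hat P$ be the empirical distribution of $N$ independent draws from $P$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The following facts are standard.

**Lemma 1.** Let $f:\mathcal M\to[0,1/2]$. Then:

1. $\mathbb E\exp\big(N[Pf-\hat P(f+f^2)]\big)\le1$.
2. $\mathbb E\exp\big(N[\hat Pf-P(f+f^2)]\big)\le1$.
3. $Pf\le Q(f+f^2)+\frac32h^2(P,Q)$ for every $Q$.

*Proof.* On $[0,1/2]$ we have $e^{-y-y^2}\le1-y$ and $e^y\le1+y+y^2$. Hence $Pe^{-f-f^2}\le e^{-Pf}$ and $Pe^f\le e^{P(f+f^2)}$, and independence gives the first two claims. For the third, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ for the densities. By Cauchy–Schwarz,
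$$Pf-Qf\le2h\sqrt{Qf^2}+h^2/2\le Qf^2+3h^2/2.\qquad\square$$

## 4 Problem Formulation

The learner receives $N$ independent tasks from an unknown prior $P$ on $\mathcal M$. As in Tamar et al. (2022), its access to them is unrestricted, and we treat them as known exactly. It outputs a policy, which need not belong to the benchmark class $\Pi$. The *excess risk* of a policy is

$$
\mathcal E(\pi)=\mathcal L_P(\pi)-\min_{\pi'\in\Pi}\mathcal L_P(\pi')=\rho_P(\pi)-\min_{\pi'\in\Pi}\rho_P(\pi').
$$

When $\Pi$ contains all policies, this is the gap to the Bayes-optimal policy studied by Tamar et al. Our only assumption on the tasks is that they can be learned from scratch.

**Assumption 1.** There is $r\ge1$ such that, for each $n\le K$, the learner has a *fallback* policy $\nu_n$ whose expected regret over $n$ episodes is at most $r\sqrt n$ in every $M\in\mathcal M$.

**Example 1.** For $A$-armed bandits, $r=O(\sqrt A)$ (Audibert and Bubeck 2009). For MDPs with $S$ states and $A$ actions, $r=O\big(\sqrt{SAH\log^5(SAHK)}\big)$, by Theorem 1 of Zhang et al. (2024) after rescaling. For linear MDPs of dimension $d$, whose state space may be continuous, $r=\tilde O(d^{3/2}H)$ (Jin et al. 2020). Every class satisfies the assumption with $r=\sqrt K$, in which case (1) recovers the standard rate up to logarithms.

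### 4.1 Analysis of a Regularized ERM Approach

Tamar et al. add a per-step penalty on the action distribution to the empirical risk minimization (ERM) objective. This cannot remove the linear dependence on $K$, even with two tasks.

**Proposition 1.** Let $N\ge2$. There is a prior on two 2-armed bandits such that regularized ERM, with any continuous per-step penalty that is symmetric in the actions, has expected excess risk at least $K/(16N)-5$ relative to the Bayes-optimal policy. This includes $L_2$ and entropy penalties of any weight.

*Proof.* In $M$, the arms have Bernoulli costs with means $1/4$ and $3/4$. In $M'$ they are swapped. Let $P(M')=1/N$. With probability at least $1/4$, the sample contains only $M$. Regularized ERM then minimizes the same one-step objective at every reachable history. By symmetry, it gives the first arm probability at least $1/2$. The same histories are reachable in $M'$, where its regret is therefore at least $K/4$.

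On the other hand, each pull gives an independent vote for the true task that is correct with probability $3/4$. By Hoeffding's inequality, following the majority has regret at most $\frac12\sum_{t\ge0}e^{-t/8}<5$. $\square$

The penalty makes the actions random, but it does not make the policy react to failure. We next build such a reaction into the policy.

## 5 Safeguarded Policies

Fix an accuracy $u\in(0,1]$, which will usually be $D/N$. Let $J$ be the smallest positive integer with $J4^{-J}\le u$, and set

$$
R=(r+\sqrt J)\sqrt K,\qquad\lambda=\frac1{20\cdot2^JR},\qquad\Gamma=R\sqrt{Ju}.
$$

The definition of $J$ and $u\le1$ give $J\le4^Ju\le4J$. Since $J4^{-J}\le2^{-J-1}$, we also have $J\le\log_2(2/u)$. Therefore

$$
J2^{-J}R\le\Gamma,\qquad u/\lambda\le40\Gamma,\qquad\Gamma\le2r\sqrt{Ku}\,\log_2(2/u).\tag{3}
$$

For a policy $\pi$ and a *level* $j\in\{0,\dots,J\}$, we define a policy $G_j\pi$. If $4^j>K$, let $G_j\pi=\pi$. Otherwise let $n=\lceil K/4^j\rceil$, and play the $K$ episodes in three stages.

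1. **Calibrate.** Run $\nu_n$ for $n$ episodes, and let $\hat v$ be their average cost.
2. **Monitor.** Run $\pi$ from an empty history, and let $c_1,c_2,\dots$ be its episode costs. Raise an alarm after the first $k$ with $\sum_{i\le k}(c_i-\hat v)>3\cdot2^jR$.
3. **Fall back.** If the alarm is raised with $n'\ge1$ episodes left, run $\nu_{n'}$.

Lower levels explore more, and $G_0\pi=\nu_K$. The next lemma says that the safeguard truncates the random regret $X$ of $\pi$, although the agent does not observe $X$.

**Lemma 2 (safeguard inequality).** For every $M\in\mathcal M$, every $\pi$ and $1\le j\le J$,

$$
\rho_M(G_j\pi)\le(1+2^{-j})\,\mathbb E_{\pi;M}\min\{X,\,6\cdot2^jR\}+4\cdot2^{-j}R.\tag{4}
$$

*Proof.* (Sketch; details in Appendix A.) Calibration costs $O(2^{-j}R)$ and determines $Kv_M$ up to about $2^jR$. The monitored sum therefore tracks $X_k$ to the same accuracy. Falling back costs at most $R$, which is a $2^{-j}$ fraction of the regret needed to cause a true alarm. $\square$

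For $j\ge1$, it follows that

$$
\rho_M(G_j\pi)\le\mathbb E_{\pi;M}\min\{X,\,6\cdot2^jR\}+8R\le10\cdot2^jR.\tag{5}
$$

Also $\rho_M(G_0\pi)\le R$. Thus $\lambda\rho_M(G_j\pi)\in[0,1/2]$ for all tasks, policies and levels.

## 6 A Second Moment Bound based on the Safeguard Inequality

Using only the worst-case bound (5) to control the variance would give a rate of $N^{-1/3}$. To reach $N^{-1/2}$, we adapt the level to the policy. Given a prior $Q$, let $G_Q\pi=G_j\pi$ for the *smallest* level $j$ such that

$$
\mathcal L_Q(G_j\pi)\le\mathcal L_Q(\pi)+5\cdot2^{-J}R.\tag{6}
$$

For $Q=\hat P$, this is our regularization rule: explore as much as possible, subject to nearly preserving the training cost. It requires only the training costs of $J+2$ policies.

**Theorem 1.** For every prior $Q$ on $\mathcal M$ and every policy $\pi$, some level $j\le J$ satisfies (6), and

$$
\mathbb E_{M\sim Q}\big[\rho_M(G_Q\pi)^2\big]\le400\,JR^2 .
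$$

*Proof.* Condition (6) is unchanged when $\mathcal L_Q$ is replaced by $\rho_Q$. If level $0$ satisfies it, the claim follows from $\rho_M(G_0\pi)\le R$. Assume that it does not, so that $\rho_Q(\pi)<R$.

Take expectations jointly over $M\sim Q$ and a run of $\pi$ in $M$, and set
$$b_i=6\cdot2^iR,\qquad t_i=\mathbb E(X-b_i)_+.$$
Since $\mathbb EX<R$, averaging (4) gives, for $1\le i\le J$,

$$
\rho_Q(G_i\pi)\le\rho_Q(\pi)-t_i+5\cdot2^{-i}R.\tag{7}
$$

Hence level $J$ satisfies (6). Let $j\ge1$ be the smallest level that does. Every level $1\le i<j$ violates (6), so (7) forces $t_i\le5\cdot2^{-i}R$. This also holds for $i=0$, because $t_0\le\mathbb EX<R$.

Telescoping over the levels gives
$$
\min\{X,b_j\}^2\le b_0X+\sum_{i=0}^{j-1}2b_{i+1}(X-b_i)_+ .
$$
Therefore $\mathbb E\min\{X,b_j\}^2\le6R^2+120jR^2\le126JR^2$. By (5) and the inequalities of Minkowski and Jensen,

$$
\big(\mathbb E_{M\sim Q}\,\rho_M(G_j\pi)^2\big)^{1/2}\le\sqrt{126J}\,R+8R\le20\sqrt J\,R.\qquad\square
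$$

We will use Theorem 1 in the following form, obtained by combining it with (3) and (6):

$$
\rho_Q(G_Q\pi)+\lambda\,\mathbb E_{M\sim Q}\big[\rho_M(G_Q\pi)^2\big]\le\rho_Q(\pi)+(5+20J)2^{-J}R\le\rho_Q(\pi)+25\Gamma.\tag{8}
$$

## 7 Generalization for Safeguarded Bayesian RL

Consider the functions $M\mapsto\lambda\rho_M(G_j\pi)$, for $\pi\in\Pi$ and $0\le j\le J$. Let $\mathcal N(\Pi)$ be the smallest size of a $1/N$-net of this family, in the supremum norm over a set of $P$-probability one. Unless stated otherwise, we take $1\le D\le N$ and $u=D/N$, so that

$$
\Gamma\le2r\sqrt{KD/N}\,\log_2(2N/D).
$$

**Theorem 2.** Let Assumption 1 hold, and let $D\ge\ln(\mathcal N(\Pi)/\delta)+3$. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,

$$
\rho_P(G_{\hat P}\pi)\le\rho_{\hat P}(\pi)+65\,\Gamma .
$$

*Proof.* Clip the functions of the net to $[0,1/2]$. By Lemma 1(1), Markov's inequality and a union bound, with probability at least $1-\delta$ they all satisfy
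$$Pf-\hat P(f+f^2)\le\ln(\mathcal N(\Pi)/\delta)/N.$$
Changing $f$ by $1/N$ changes the left side by at most $3/N$. Thus $Pf\le\hat P(f+f^2)+u$ for the whole family.

Apply this to $f(M)=\lambda\rho_M(G_{\hat P}\pi)$ and divide by $\lambda$. Inequality (8) with $Q=\hat P$ bounds the first term by $\rho_{\hat P}(\pi)+25\Gamma$, and (3) bounds the second by $40\Gamma$. $\square$

The theorem applies to any trained policy, however it was optimized. For ERM it gives an excess risk bound. Let $\Pi^+$ consist of $\Pi$ and all policies $G_j\pi$ with $\pi\in\Pi$. The corollaries are proved in Appendix B.

**Corollary 1.**

1. If $D\ge\ln(N\mathcal N(\Pi))+3$ and $\hat\pi$ minimizes $\mathcal L_{\hat P}$ over $\Pi$, then $\mathbb E\,\mathcal E(G_{\hat P}\hat\pi)\le85\Gamma$.
2. If $D\ge\ln(\mathcal N(\Pi^+)/\delta)+3$ and $\hat\pi$ minimizes $\mathcal L_{\hat P}$ over $\Pi^+$, then $\mathcal E(G_{\hat P}\hat\pi)\le130\Gamma$ with probability at least $1-2\delta$.

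Any optimization error simply adds to these bounds. If the required $D$ exceeds $N$, the learner can output $\nu_K$. The excess risk is therefore always $\tilde O\big(r\sqrt{K\min\{1,D/N\}}\big)$.

**Example 2 (general architectures).** For finite $\Pi$, we have $\mathcal N(\Pi)\le|\Pi|(J+1)\le|\Pi|\log_2(4N)$. A recurrent network or transformer with $p$ parameters of $b$ bits thus has $D=\tilde O(pb)$. Excess risk $\varepsilon$ per episode requires $\tilde O\big(r^2pb/(K\varepsilon^2)\big)$ tasks, a number that *decreases* with the horizon.

**Example 3 (finite priors).** Let $\Pi$ contain all policies, and let $P$ have at most $m$ atoms, whose identities are unknown. A grid gives $\mathcal N(\Pi)\le(N+1)^m$. For tabular MDPs with per-step costs in $[0,1]$, the gap to the Bayes-optimal policy is $\tilde O(H\sqrt{SATm/N})$. The bound of Rimon et al. (2022) is of order $T\sqrt{m/N}$.

**Example 4 (arbitrary tabular priors).** Consider the model of Tamar et al., with stationary dynamics, a common initial distribution and a finite cost set $\mathcal C$. Then $\mathcal L_M(\pi)$ is a polynomial of degree at most $T$ in the $d=S^2A|\mathcal C|$ probabilities that define $M$. Together with $v_M$, these polynomials span a space of dimension at most $d'=\binom{T+d}d+1$. The usual volume bound gives $\mathcal N(\Pi)\le(N+1)^{d'}$ for the class of all policies. For fixed $d$, the complexity is thus polynomial in $T$ under every prior.

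The size of the class can also be replaced by the information that training extracts from the data.

**Corollary 2 (implicit regularization).** Let $\hat\pi$ be the output of any training algorithm, and let $I$ be its mutual information with the training set. If $D\ge I+\ln\log_2(4N)$, then
$$\mathbb E\,\rho_P(G_{\hat P}\hat\pi)\le\mathbb E\,\rho_{\hat P}(\hat\pi)+65\Gamma.$$

For example, consider noisy policy gradient, $\theta_{t+1}=\theta_t-\eta_tg_t+\sigma_tZ_t$, with a fixed initialization, clipped gradients $\|g_t\|\le1$ and independent standard Gaussians $Z_t$. Then $I\le\sum_t\eta_t^2/(2\sigma_t^2)$ (Pensia et al. 2018), whatever the number of parameters.

The next two results do not require the test task to come from the training distribution.

**Corollary 3 (misspecified priors).** Let $h^2(P,Q)\le u\le1$, and let $\pi_Q$ be Bayes-optimal for $Q$. Then, with the minimum over all policies,
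$$\mathcal L_P(G_Q\pi_Q)\le\min_\pi\mathcal L_P(\pi)+170\Gamma.$$
Misspecification by Hellinger distance $h$ thus costs only $\tilde O(r\sqrt K\,h)$.

**Corollary 4 (arbitrary task sequences).** Let $\Pi$ be finite and $D\ge\ln(|\Pi|\log_2(4N))$. Tasks $M_1,\dots,M_N$ are fixed arbitrarily, and each is revealed after the agent has played it. There is an agent whose expected average cost is at most
$$\min_{\pi\in\Pi}\frac1N\sum_i\mathcal L_{M_i}(\pi)+65\Gamma.$$

Finally, the fallback can itself be learned. This lets $r$ reflect structure in the prior, such as a shared representation, that is not known in advance.

**Corollary 5 (learned fallback).** Let $\Pi$ be finite. In place of Assumption 1, let $\mathcal V$ be a finite set of candidates $(\nu_n)_{n\le K}$, one of which has the stated regret on $P$-almost every task. Use any candidate that has this regret on all training tasks. If $D\ge\ln(|\Pi||\mathcal V|\log_2(4N)/\delta)$, then with probability at least $1-2\delta$, for all $\pi\in\Pi$,
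$$
\rho_P(G_{\hat P}\pi)\le\rho_{\hat P}(\pi)+65\Gamma+K\ln(|\mathcal V|/\delta)/N .
$$

## 8 Optimality of the Bounds

For tabular MDPs, Corollary 1 cannot be improved in any parameter, apart from logarithms.

**Theorem 3.** There is a universal $c>0$ with the following property. Let $S\ge5$, $A\ge2$, $H\ge8\log_2S$, $K\ge SAH$ and $m,N\ge1$. There are $2^m$ priors on MDPs with $S$ states, $A$ actions and horizon $H$, and a class $\Pi$ of at most $2^m$ policies containing a Bayes-optimal policy for each. Every learning algorithm satisfies, under one of these priors,

$$
\mathbb E\,\mathcal E\ge c\sqrt{SAHK\min\{1,m/N\}} .
$$

*Proof.* (Sketch; details in Appendix C.) Each task displays one of $m$ keys and contains a bandit with about $SAH$ arms. For each key, an unknown bit determines whether searching for a rare good arm is worthwhile. The sample does not determine these bits, and no policy is nearly optimal for both values of a bit. $\square$

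Assumption 1 is also necessary, for every class of tasks.

**Proposition 2.** Fix $\mathcal M$ and $K$. Suppose that some learner, given $N=2$ tasks, has expected excess risk at most $\varepsilon$ relative to the Bayes-optimal policy, for every prior with at most two atoms. Then a single policy has regret at most $8\varepsilon+16\sqrt K$ in every $M\in\mathcal M$.

*Proof.* Fix $M_0$, and let $\nu$ be the learner's possibly randomized output on $(M_0,M_0)$. Given $M$, let $P$ be uniform on $\{M_0,M\}$. Run Exp3 over the optimal one-episode policies of these tasks. Its regret is at most $\sqrt{4K\ln2}\le2\sqrt K$ (Bubeck and Cesa-Bianchi 2012, Theorem 3.1), so the learner's expected regret is at most $\varepsilon+2\sqrt K$. With probability at least $1/8$, both training tasks are $M_0$ and the test task is $M$. Since regret is nonnegative, $\rho_M(\nu)/8\le\varepsilon+2\sqrt K$. $\square$

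An excess risk bound of order $r\sqrt K$ at every horizon therefore implies Assumption 1, with a constant of the same order.

## 9 Discussion

In $K$-shot BRL, the scale of the generalization error is the regret of learning a task from scratch. A test-time safeguard attains this scale for any trained policy, and in the tabular case no learner does better in the worst case, up to logarithms. Several questions remain.

**Logarithmic factors:** Our bound contains a factor $\log(N/D)$, in addition to any logarithms in $r$ and $D$. We do not know whether part of it is necessary.

**Tasks without resets:** The safeguard relies on being able to recover from the mistakes of $\pi$. For $K=1$, our results do not improve on standard bounds. A natural next case is one long episode in a communicating MDP.

**The cost of training:** We counted training tasks, and not rollouts or computation. The safeguard adds little to either training or deployment, but finding a policy with low training cost may still be hard. It would be valuable to know the optimal rate when each training task can be played only once.

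## Appendix A: Proof of the Safeguard Inequality

Fix $M$, and write $x=2^j$, $B=xR$ and $\ell=\mathbb E\min\{X,6B\}$. If $x^2>K$, then $X\le K\le B$. In this case $\ell=\rho_M(\pi)=\rho_M(G_j\pi)$, and (4) holds. Assume from now on that $x^2\le K$, so that $K/x^2\le n\le2K/x^2$.

Generate a full $K$-episode run of $\pi$, independently of the calibration stage, and let the monitoring stage use a prefix of it. Let $X_k,W_k$ refer to this run, and set $W=\max_k|W_k|$. By Doob's inequality, $\mathbb EW^2\le4\mathbb EW_K^2\le K\le R^2$.

**Calibration.** The expected regret of this stage is at most $r\sqrt n\le\sqrt2R/x$.

Let $\xi=\hat v-v_M$. Applying (2) to $\nu_n$ gives $n\xi=X_n'+W_n'$, where $X_n'\ge0$, $\mathbb EX_n'\le r\sqrt n$ and $\mathbb E|W_n'|\le\sqrt n/2$. Hence

$$
K\,\mathbb E\xi_+\le K(r+\tfrac12)/\sqrt n\le B.\tag{9}
$$

By the Azuma–Hoeffding inequality and $R^2\ge JK$,

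$$
\Pr(K\xi<-B)\le\Pr(W_n'<-nB/K)\le e^{-2nB^2/K^2}\le e^{-2J}\le1/x.\tag{10}
$$

**Monitoring.** Let $\tau$ be the number of episodes in this stage. Given the calibration, $\tau$ is a bounded stopping time. Thus $\mathbb EW_\tau=0$, and the expected regret of the stage is $\mathbb EX_\tau$. The monitored sum is

$$
\sum_{i\le k}(c_i-\hat v)=X_k+W_k-k\xi.\tag{11}
$$

It is at most $3B$ at time $\tau-1$, and so at most $3B+1\le4B$ at time $\tau$. Therefore $X_\tau\le4B+W+K\xi_+$. Since also $X_\tau\le X$,

$$
X_\tau\le\min\{X,\,5B+K\xi_+\}+(W-B)_+ .
$$

The variables $X$ and $\xi$ are independent, and $y\mapsto\min\{X,y\}$ is concave and nondecreasing. By Jensen's inequality and (9), the first term has expectation at most $\ell$. The second is at most $W^2/(4B)$, whose expectation is at most $R/(4x)$.

**Fallback.** By (11), an alarm requires $X>B$, or $W>B$, or $K\xi<-B$. By Markov's inequality and (10), these events have probabilities at most $\ell/B$, $1/x^2$ and $1/x$. Given the past and an alarm, the fallback has expected regret at most $R$. This stage therefore contributes at most $\ell/x+2R/x$.

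Adding the three stages gives $\rho_M(G_j\pi)\le(1+1/x)\ell+(\sqrt2+\frac14+2)R/x$, which implies (4). $\square$

## Appendix B: Proofs for Corollaries

**Corollary 1.** Let $\pi^*$ minimize $\rho_P$ over $\Pi$. For the first part, apply Theorem 2 with $\delta=1/N$. The output always has regret at most $1/(2\lambda)$, so the failure event contributes at most $1/(2\lambda N)\le20\Gamma$. Moreover, $\mathbb E\rho_{\hat P}(\hat\pi)\le\mathbb E\rho_{\hat P}(\pi^*)=\rho_P(\pi^*)$.

For the second part, the policy $G_P\pi^*$ belongs to $\Pi^+$ and does not depend on the sample. Apply Lemma 1(2) to $f(M)=\lambda\rho_M(G_P\pi^*)$, and then (8) with $Q=P$. With probability at least $1-\delta$,
$$
\rho_{\hat P}(\hat\pi)\le\rho_{\hat P}(G_P\pi^*)\le\rho_P(\pi^*)+25\Gamma+u/\lambda\le\rho_P(\pi^*)+65\Gamma .
$$
Now apply Theorem 2 to $\Pi^+$. $\square$

**Corollary 2.** Let $\hat\jmath$ be the selected level, and let $f(M)=\lambda\rho_M(G_{\hat\jmath}\hat\pi)$. The pair $(\hat\pi,\hat\jmath)$ has mutual information at most $I+\ln(J+1)\le D$ with the sample. Lemma 1(1) holds under the product of their marginal laws. The Donsker–Varadhan inequality therefore gives $N\,\mathbb E[Pf-\hat P(f+f^2)]\le D$. Divide by $N\lambda$, and use (8) and (3). $\square$

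**Corollary 3.** For any $\pi$, Lemma 1(3) and (8) give
$$
\rho_P(G_Q\pi)\le\rho_Q(\pi)+25\Gamma+\tfrac32u/\lambda\le\rho_Q(\pi)+85\Gamma .
$$
Exchanging $P$ and $Q$ shows that $\min_\pi\rho_Q(\pi)\le\min_\pi\rho_P(\pi)+85\Gamma$. Combine this with the display for $\pi=\pi_Q$. $\square$

**Corollary 4.** We use the Prod algorithm of Cesa-Bianchi et al. (2007). Give each pair $(\pi,j)$ weight one. Before each task, draw a pair in proportion to its weight and play $G_j\pi$. After task $i$, multiply each weight by $1-\lambda\rho_{M_i}(G_j\pi)$.

Let $\bar\rho_i$ be the agent's expected regret on task $i$. The total weight is multiplied by $1-\lambda\bar\rho_i$, so its final value is at most $\exp(D-\lambda\sum_i\bar\rho_i)$. Let $Q$ be the empirical distribution of the sequence. By $1-y\ge e^{-y-y^2}$ and (8), the pair defining $G_Q\pi$ has final weight at least $\exp\big(-\lambda N(\rho_Q(\pi)+25\Gamma)\big)$. Comparing the two bounds gives $\frac1N\sum_i\bar\rho_i\le\rho_Q(\pi)+25\Gamma+u/\lambda$, and (3) completes the proof. $\square$

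**Corollary 5.** Let $\mathcal M_\nu$ be the set of tasks on which the candidate $\nu$ has the stated regret. If $P(\mathcal M\setminus\mathcal M_\nu)>\ln(|\mathcal V|/\delta)/N$, the whole sample lies in $\mathcal M_\nu$ with probability at most $\delta/|\mathcal V|$. So, with probability at least $1-\delta$, tasks outside the set of the selected candidate contribute at most $K\ln(|\mathcal V|/\delta)/N$ to the regret.

For the remaining tasks, repeat the proof of Theorem 2 with the functions $\lambda\rho_M(G_j\pi)\mathbf 1\{M\in\mathcal M_\nu\}$, where $G_j$ uses the fallback $\nu$. These take values in $[0,1/2]$, and we take a union bound over $(\pi,j,\nu)$. Inequality (8) applies because $\hat P$ is supported on the set of the selected candidate. $\square$

## Appendix C: Lower Bound

We combine Assouad's method with the standard hidden-arm bandits, and embed these in MDPs as in Domingues et al. (2021). Throughout, $q=\min\{1,m/N\}$.

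### C.1 Two priors that require different exploration

Consider bandits with arms $0,\dots,L$, played for $K\ge2L$ rounds. Arm $0$ always costs $1/2$. In the bandit $\mathsf B_0$, all other arms have Bernoulli costs with mean $1/2+\Delta$. For $1\le a\le L$, the bandit $\mathsf B_a$ is the same, except that arm $a$ has mean $1/2-\Delta$.

For $z\in\{0,1\}$, let the prior $Q_z$ give mass $1-p_z$ to $\mathsf B_0$ and mass $p_z/L$ to each other $\mathsf B_a$. Let $E_z(\beta)\ge0$ be the excess cost of a bandit policy $\beta$ over the Bayes-optimal policy for $Q_z$.

For $\theta\in\{0,1\}^m$, the prior $P_\theta$ draws a key $i$ uniformly from $\{1,\dots,m\}$, and then a bandit from $Q_{\theta_i}$.

**Lemma 3.** One can choose $\Delta,p_0,p_1$ such that:

1. $E_0(\beta)+E_1(\beta)\ge\gamma:=\sqrt{qLK}/725$ for every $\beta$.
2. If $\theta,\theta'$ differ in one coordinate, then $P_\theta^N$ and $P_{\theta'}^N$ have total variation distance at most $1/2$.

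*Proof.* **Case 1: $qK\ge512L$.** Set $p_0=0$, $p_1=q/2$ and $\Delta=\sqrt{32L/(qK)}\le1/4$. The distance in the second claim is at most $Np_1/m\le1/2$.

We first bound the Bayes-optimal regret under $Q_1$. Try arms $1,\dots,L$ in turn. Abandon an arm once it has produced $w=\lceil1/\Delta\rceil$ more ones than zeros. If all are abandoned, play arm $0$.

By the standard random walk formulas, a bad arm is pulled at most $w/(2\Delta)\le1/\Delta^2$ times in expectation, with regret at most $2\Delta$ per pull. A good arm is abandoned with probability at most
$$\Big(\frac{1-2\Delta}{1+2\Delta}\Big)^w\le e^{-4}\le\frac14.$$
The Bayes-optimal regret under $Q_1$ is therefore at most $2L/\Delta+p_1K\Delta/4$.

Now fix $\beta$. Let $n_a$ be its expected number of pulls of arm $a$ in $\mathsf B_0$, and let $n=\sum_{a\ge1}n_a$. If $n>L/(128\Delta^2)$, then
$$E_0(\beta)=n\Delta\ge L/(128\Delta)\ge\gamma.$$

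Suppose instead that $n\le L/(128\Delta^2)$. The KL divergence from the law of a run in $\mathsf B_0$ to that in $\mathsf B_a$ is $2\Delta n_a\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2n_a$. By the inequalities of Pinsker and Jensen, the expected number of pulls of $a$ in $\mathsf B_a$, averaged over $a$, is at most
$$
\frac nL+K\sqrt{\frac{8\Delta^2n}L}\le\frac1{128\Delta^2}+\frac K4\le\frac K2 .
$$
So $\beta$ has regret at least $p_1K\Delta/2$ under $Q_1$, and
$$E_1(\beta)\ge p_1K\Delta/4-2L/\Delta=2L/\Delta\ge\gamma.$$

**Case 2: $qK<512L$.** Set $\Delta=1/2$, so that all costs are deterministic. Let
$$
\bar p=\frac L{K+1}\le\frac12,\qquad\epsilon=\frac1{64}\sqrt{q/\bar p}\le\frac12,\qquad p_0=(1-\epsilon)\bar p,\qquad p_1=(1+\epsilon)\bar p .
$$
We have
$$\mathrm{KL}(Q_1\|Q_0)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le16\epsilon^2\bar p=\frac q{256}.$$
The corresponding divergence between the laws of the samples is at most $Nq/(256m)\le1/256$. Pinsker's inequality gives the second claim.

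For the first claim, it suffices by linearity to consider deterministic $\beta$. Suppose that it tries $n$ distinct nonzero arms in $\mathsf B_0$, and measure its cost relative to $K/2$. In $\mathsf B_0$, and in each $\mathsf B_a$ with $a$ untried, this cost is at least $n/2$. If $a$ is the $i$-th arm tried, the cost in $\mathsf B_a$ is at least $(i-1)/2-(K-i+1)/2$. The expected cost under $Q_z$ is therefore at least

$$
\Big(1-\frac{p_zn}L\Big)\frac n2+\frac{p_z}L\sum_{i=1}^n\frac{2i-2-K}2=\frac n2\Big(1-\frac{p_z}{\bar p}\Big).
$$

Always playing arm $0$ attains this value with $n=0$. It is attained with $n=L$ by trying the arms in order, keeping a zero-cost arm if one is found, and otherwise returning to arm $0$. Hence $E_0(\beta)\ge n\epsilon/2$ and $E_1(\beta)\ge(L-n)\epsilon/2$. Their sum is at least $L\epsilon/2\ge\sqrt{qLK}/128\ge\gamma$. $\square$

### C.2 Proof of Theorem 3

Let $d\ge0$ be the largest integer with $2^{d+1}+3\le S$, so that $S/8\le2^d\le S/2$. Let $H'=\lfloor H/2\rfloor$. The MDP has a start state, a complete binary tree of depth $d$, and three absorbing states labeled $0$, $1/2$ and $1$. Any remaining states are unreachable. An episode proceeds as follows.

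- At step $1$, every action keeps the agent in the start state and costs $i/(mH)$. This reveals the key $i$.
- At steps $2,\dots,H'-d-1$, the agent in the start state may wait or move to the root. At the last of these steps it must move.
- In the tree, the first action moves left and all others move right.
- An *arm* consists of a departure time, a leaf, and an action at that leaf. This action is taken by step $H'$. It leads to the absorbing state whose label $y$ is the random cost of the arm.
- That state costs $y/H$ at each step after $H'$. All other costs are zero.

There are $L+1=2^dA(H'-d-2)$ arms. Since $H\ge8\log_2S$, we have $H/4\le H'-d-2\le H/2$. Thus $SAH/64\le L\le SAH/4\le K/2$, and Lemma 3 applies.

An episode costs $i/(mH)+\kappa y$, where $\kappa=(H-H')/H\ge1/2$, and reveals only $i$ and $y$. A policy for the MDP thus amounts to one bandit policy $\beta_i$ for each key. Let $\Pi$ contain one Bayes-optimal policy for each $P_\theta$. The excess risk under $P_\theta$ is then
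$$\frac\kappa m\sum_{i=1}^mE_{\theta_i}(\beta_i).$$

Fix a learner, and let $\theta,\theta'$ differ only in coordinate $i$, with $\theta_i=0$. Integrating the first claim of Lemma 3 against the common part of the two sample laws, and using the second claim, gives
$$
\mathbb E_\theta E_0(\beta_i)+\mathbb E_{\theta'}E_1(\beta_i)\ge\gamma/2 .
$$
Averaging over $i$ and $\theta$, the expected excess risk is at least $\kappa\gamma/4\ge\gamma/8$ for some $\theta$. Since $L\ge SAH/64$, this is at least $c\sqrt{SAHKq}$ for a universal $c>0$. $\square$
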